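\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}_t}
\newcommand{\Mh}{\hat{\mathcal{M}}_t^\alpha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Contextual Safety Bound via a Log-Density Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized Predictive Control (PPC) selects actions by gradient descent on a cost penalized by a learned feasibility density. Li's \emph{contextual safety bound} limits the distance from these actions to the true feasible set, and its proof rests on six auxiliary results. We derive it from one barrier inequality and the tail of the Gaussian kernel (Theorem~\ref{thm:main}). The argument is deterministic and uses no convergence result for either the optimizer or the estimator. It holds after any number of gradient steps and shows that the cost--safety term of the bound can be deleted. For samples pooled across contexts, a variant previously asserted by analogy, a short additional argument gives exact feasibility with high probability (Theorem~\ref{thm:pooled}).
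\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{planner} that works with a black-box world model knows its constraints only through samples. In the framework of Li~\cite{li}, a Simulator turns feasible actions into a Gaussian kernel density estimate (KDE) $\hat p_t$, and a Planner takes gradient steps on $c-\beta_t\ln\hat p_t$, where $c$ is the task cost. The main result of that work~\cite[Thm.~4]{li} bounds the distance from the resulting action to the feasibility manifold $\M$.

The proof in~\cite{li}, the only one we know of, has two branches. The optimization branch analyzes the penalized objective, locates its minimizer, and proves convergence to it (Lemma~1, Proposition~2 and Theorem~1 there). The statistical branch proves uniform convergence of the KDE and its gradient, deduces a rate for the score, and bounds the Hausdorff distance between the learned and true sets (Lemma~3, Theorem~3 and Lemma~4 there).

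\textit{Does the safety bound need either kind of convergence?}

It does not. A PPC step cannot push the learned density below its threshold $\alpha$. A Gaussian mixture can reach height $\alpha$ only near one of its centers, and the centers are feasible. These observations make up the proof. The tools behind them come from the following work.

\subsubsection{Inexact Gradients and Barrier Functions}
We read a PPC step as gradient ascent on $\ln\hat p_t$, with the cost gradient as a bounded error. The one-step estimate for such methods is standard, and our computation follows Friedlander and Schmidt~\cite[Lemma~2.1]{fs}. Under Li's stiffness condition it becomes a discrete-time barrier inequality of the kind used in~\cite{as}. Invariant sets of high data density also underlie Lyapunov density models~\cite{ldm}, where the invariance concerns the plant rather than the optimizer.

\subsubsection{Density Models and Distance to Data}
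Suh \emph{et al.}~\cite[Props.~2 and~3]{suh} identify the negative logarithm of a Gaussian KDE with a smoothed squared distance to the data, and use this to bound model error in planning. Our tail estimate is the same observation. Thresholded KDEs are classical support estimators~\cite{cf}, and sharp uniform deviation rates for KDEs are known~\cite{gg}. We prove every estimate we use.

\textbf{This note makes three contributions.}

\emph{First}, Lemma~\ref{lem:barrier} shows that the entire learned set is invariant under PPC. It replaces the optimization branch and never refers to the penalized minimizer.

\emph{Second}, Theorem~\ref{thm:main} replaces the statistical branch by a single pointwise inequality. This completes the proof of~\cite[Thm.~4]{li}, with an explicit constant and no exceptional event.

\emph{Third}, Theorem~\ref{thm:pooled} proves the variant in which samples come from many contexts and need not be feasible for the current one. This part is not needed for Theorem~\ref{thm:main}.

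\section{Problem Formulation}
\label{sec:problem}

We recall the setting of~\cite{li} at a fixed time $t$ and context $\xi_t\in\R^d$.

\textbf{Notation.} Norms of vectors are Euclidean, and $\|\cdot\|_\infty$ is the supremum norm of a function. In any dimension, $K_h$ is the density of $\mathcal N(0,h^2I)$. The letter $K$ alone counts gradient steps. We abbreviate the sample count $N_t$ to $N$.

\subsection{The Learned Feasibility Density}

The feasible actions form a compact set $\M\subset\R^m$, outside which the oracle density $p_t^*$ vanishes. From samples $U_1,\dots,U_N$ the Simulator forms
\begin{equation}\label{eq:kde}
  \hat p_t(u)=\sum_{i=1}^N w_i\,K_h(u-U_i),\qquad
  \hat s_t=\nabla\ln\hat p_t,
\end{equation}
with nonnegative weights summing to one. The marginal KDE has $w_i=1/N$. The conditional KDE $\hat p_t(\cdot\mid\xi_t)$ has $w_i\propto K_{h_\xi}(\xi_t-\Xi_i)$, where $\Xi_i$ is the context stored with $U_i$. The bandwidth $h$ is of order $N^{-1/(m+4)}$. We write
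\begin{equation}\label{eq:rates}
  h\le h_0N^{-1/(m+4)},\qquad \epsilon_t:=C\,N^{-2/(m+4)}.
\end{equation}

The quantity $\epsilon_t$ is the upper bound on the score error in~\cite[Thm.~3]{li}. Its constant $C$ is left unspecified there. It is polynomial in $m$ and $1/\alpha$, and depends also on the geometry of $\M$ and on $\|p_t^*\|_{C^2}$. That theorem concerns independent samples from $p_t^*$ (see~\cite[Lemma~3]{li}). We retain only one consequence of this sampling model.

\begin{assumption}[Feasible Samples]\label{ass:samples}
$U_i\in\M$ for every $i$.
\end{assumption}

The next assumption is~\cite[Assumption~3]{li}.

\begin{assumption}[Local Log-Concavity]\label{ass:concave}
The learned set $\Mh$ is a convex connected component of $\{\hat p_t\ge\alpha\}$, where $\alpha>0$. On this set
\[
  \kappa I\preceq-\nabla^2\ln\hat p_t\preceq\Lambda I,
\]
with \emph{barrier curvature} $\kappa=\kappa(\xi_t)>0$. The cost $c$ is convex and $L_c$-smooth, and $\|\nabla c\|\le G_c$.
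\end{assumption}

The set $\Mh$ is compact because $\hat p_t$ vanishes at infinity. As in~\cite{li}, $\bar u$ denotes the maximizer of $\hat p_t$ on $\Mh$, and $r_\alpha:=\dist(\bar u,\partial\Mh)>0$.

\subsection{The Controller and Its Safety Bound}

PPC obtains $u_t$ from $u_{t-1}$ by $K$ gradient steps on $\mathcal F=c-\beta_t\ln\hat p_t$, namely
\begin{equation}\label{eq:ppc}
  u\;\mapsto\;u-\eta\bigl(\nabla c(u)-\beta_t\hat s_t(u)\bigr),
\end{equation}
where $0<\eta\le1/(L_c+\beta_t\Lambda)$. A safety filter modifies the result only if its density is below $\alpha$. Let $u_t^*$ minimize $\mathcal F$ over $\Mh$. The hypotheses of~\cite[Thm.~4]{li} are:
\begin{enumerate}
  \item[(i)] Assumption~\ref{ass:concave} holds, along with conditions that we do not use (a compact safe state set, smooth dynamics, and $D_{KL}(p_t^*\|\hat p_t)<\infty$);
  \item[(ii)] $\beta_t>G_c/(\kappa r_\alpha)$;
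  \item[(iii)] the inward normal derivative of $p_t^*$ is at least $c_\partial>0$ within distance $r_\partial$ of $\partial\M$, and $\sqrt{\epsilon_t}<\alpha$ and $\alpha+\sqrt{\epsilon_t}\le c_\partial r_\partial$;
  \item[(iv)] $u_{t-1}$ lies in the attraction ball, that is, the largest closed ball centered at $u_t^*$ and contained in $\Mh$ (see also Remark~\ref{rem:warm});
  \item[(v)] $K$ is large enough that an additive optimization remainder can be neglected.
\end{enumerate}
Its conclusion is
\begin{equation}\label{eq:target}
  \dist(u_t,\M)\le\frac{\sqrt{\epsilon_t}+\alpha}{c_\partial}
  +\frac{G_c}{\beta_t\,\kappa(\xi_t)}.
\end{equation}

\section{Safety via a Log-Density Barrier}
\label{sec:proof}

\subsection{Invariance of the Learned Set}

The step~\eqref{eq:ppc} equals $u+\gamma(\hat s_t(u)-z)$ with $\gamma=\eta\beta_t\le1/\Lambda$ and $z=\nabla c(u)/\beta_t$. Hypothesis~(ii) gives $\|z\|<\kappa r_\alpha$, and this is all we need to know about the cost.

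\begin{lemma}[Barrier Invariance]\label{lem:barrier}
Under Assumption~\ref{ass:concave}, let $u\in\Mh$, $\|z\|<\kappa r_\alpha$ and $0<\gamma\le1/\Lambda$. Then $v_\gamma:=u+\gamma(\hat s_t(u)-z)$ lies in $\Mh$.
\end{lemma}

\begin{proof}
Put $b=\ln(\hat p_t/\alpha)$, which is nonnegative on $\Mh$ and zero on its boundary, and put $s=\hat s_t(u)=\nabla b(u)$. Apply $\kappa$-strong concavity of $b$ first from $\bar u$, where $\nabla b=0$, to a boundary point, and then from $u$ to $\bar u$. This gives
\begin{align}
  \tfrac{\kappa}{2}r_\alpha^2\le b(\bar u)
  &\le b(u)+\langle s,\bar u-u\rangle-\tfrac{\kappa}{2}\|\bar u-u\|^2\nonumber\\
  &\le b(u)+\tfrac{1}{2\kappa}\|s\|^2.\label{eq:height}
\end{align}
Hence $\|s\|^2-\|z\|^2>-2\kappa\,b(u)$. For any $\gamma\in(0,1/\Lambda]$ with $v_\gamma\in\Mh$, Taylor's theorem and $\kappa\le\Lambda\le1/\gamma$ now yield
\begin{align}
  b(v_\gamma)
  &\ge b(u)+\gamma\langle s,s-z\rangle-\tfrac{\gamma}{2}\|s-z\|^2\nonumber\\
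  &= b(u)+\tfrac{\gamma}{2}\bigl(\|s\|^2-\|z\|^2\bigr)\nonumber\\
  &>(1-\gamma\kappa)\,b(u)\;\ge\;0.\label{eq:barrier}
\end{align}
So the segment $\{v_\gamma:0<\gamma\le1/\Lambda\}$ never meets $\partial\Mh$. If $u$ is an interior point, the segment therefore stays in $\Mh$. The remaining case follows by continuity in $u$, since the compact convex set $\Mh$ is the closure of its nonempty interior.
\end{proof}

\subsection{Safety Bound via the Gaussian Tail}

It remains to turn a lower bound on the density into an upper bound on the distance.

\begin{theorem}[Contextual Safety Bound]\label{thm:main}
Suppose that Assumptions~\ref{ass:samples}--\ref{ass:concave} and~(ii) hold, and that $u_{t-1}\in\Mh$, as~(iv) implies. Then for every $K\ge0$,
\begin{equation}\label{eq:sharp}
  \dist(u_t,\M)\le h\sqrt{2\ln\frac{1}{\alpha h^m}}.
\end{equation}
The right-hand side is at most $(\sqrt{\epsilon_t}+\alpha)/c_\partial$, so that~\eqref{eq:target} holds even without its last term,
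\begin{enumerate}
  \item[(a)] for every $N\ge1$, if $C\ge C_0:=\bigl(mh_0\max\{1,c_\partial^2\}/\alpha\bigr)^2$;
  \item[(b)] for every value of $C$, once $N$ exceeds a threshold depending only on $m,h_0,\alpha,c_\partial$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:barrier} every iterate lies in $\Mh$, so the filter is inactive. Let $\Delta=\dist(u_t,\M)$. Every $U_i$ is at distance at least $\Delta$ from $u_t$, and hence
\[
  \alpha\le\hat p_t(u_t)\le h^{-m}e^{-\Delta^2/(2h^2)}.
\]
This is~\eqref{eq:sharp}. Its right-hand side tends to zero with $h$, which proves~(b). In case~(a), \eqref{eq:rates} gives $\sqrt{\epsilon_t}\ge m\max\{1,c_\partial^2\}\,h/\alpha$. Applying $\ln x\le x$ to $x=\alpha^{-2}$ and $x=h^{-1}$, we obtain
\begin{align*}
  2c_\partial^2h^2\ln\frac1{\alpha h^m}
  &\le\frac{c_\partial^2h^2}{\alpha^2}+2mc_\partial^2h\\
  &\le\epsilon_t+2\alpha\sqrt{\epsilon_t}
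  \le(\sqrt{\epsilon_t}+\alpha)^2.\qedhere
\end{align*}
\end{proof}

This completes the proof of the safety bound. The two remarks below compare its hypotheses with those in~\cite{li}.

\begin{remark}[The constant $C$]\label{rem:constant}
Since $c_\partial\le\|\nabla p_t^*\|_\infty$, the constant $C_0$ has the dependence allowed in~\cite[Thm.~3]{li}, whose constant also carries the factor $\alpha^{-2}$. Moreover, no case covered by the original argument is lost, whatever the values of $C$ and $N$. That argument works for large $N$ on the event $\|\hat p_t-p_t^*\|_\infty\le\sqrt{\epsilon_t}$. On this event Lemma~\ref{lem:barrier} and~(iii) give $p_t^*(u_t)\ge\alpha-\sqrt{\epsilon_t}>0$, so $u_t\in\M$. This last comparison is Step~1 in the proof of~\cite[Lemma~4]{li}.
\end{remark}

\begin{remark}[The warm start]\label{rem:warm}
In~\cite{li}, hypothesis~(iv) is stated together with a margin condition that implies it for large $K$. For completeness we check the implication. The condition is that $\|u_0-u_0^*\|$ and all $\|u_t^*-u_{t-1}^*\|$ are at most $R/2$, where $0<R\le r_\alpha-G_c/(\beta_t\kappa)$ at every $t$. With $a=u_t^*-\bar u$, optimality of $u_t^*$ gives
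\[
  0\ge\langle\nabla\mathcal F(u_t^*),a\rangle\ge\beta_t\kappa\|a\|^2-G_c\|a\|.
\]
Thus the ball of radius $R$ about $u_t^*$ lies in $\Mh$. The map~\eqref{eq:ppc} then fixes $u_t^*$, and the curvature bounds make it $(1-\eta\beta_t\kappa)$-Lipschitz on this ball. If $(1-\eta\beta_t\kappa)^K\le1/2$, then $\|u_{t-1}-u_t^*\|\le R$ implies $\|u_t-u_{t+1}^*\|\le R/2+R/2$, and~(iv) follows by induction.
\end{remark}

\subsection{Samples Pooled across Contexts}
\label{sec:pooled}

Some sampling model is indispensable for~\eqref{eq:target}. Translating the samples, the cost and the warm start by a long vector preserves (i)--(v) and moves $u_t$ arbitrarily far from $\M$. Besides the model used above, \cite[Sec.~IV-D and Remark~2]{li} mentions, without proof, a version for joint action--context samples in which $m$ is replaced by $D:=m+d$ in~\eqref{eq:rates}. Here $U_i$ may be feasible only for its own context, so the conclusion must be probabilistic. We formulate this model as follows.

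\begin{assumption}[Pooled Samples]\label{ass:pooled}
The pairs $(U_i,\Xi_i)$ are independent with a common density $q$ on $\R^D$, whose context marginal is $\nu$, and $h_\xi=h$. There are constants $B\ge1$ and $\nu_0>0$ such that $q\le B$, $\nu\le B$, $(K_h*\nu)(\xi_t)\ge\nu_0$, and
\begin{equation}\label{eq:lip}
  q(x)\le B\,\|x-(u,\xi_t)\|\quad\text{for all }x\in\R^D,\ u\notin\M.
\end{equation}
\end{assumption}

Since $q(\cdot,\xi_t)=\nu(\xi_t)p_t^*$ vanishes outside $\M$, condition~\eqref{eq:lip} holds whenever $q$ is $B$-Lipschitz. A suitable $\nu_0$ exists for small $h$ if $\nu$ is continuous and positive at $\xi_t$. Unequal bandwidths of the same order reduce to $h_\xi=h$ by rescaling the context.

We need one deviation bound of a standard type~\cite{gg}. The semigroup property of the Gaussian kernel bounds the supremum by an integral, so no covering argument is required.

\begin{lemma}[Uniform Deviation]\label{lem:deviation}
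Let $\hat f_h=N^{-1}\sum_iK_h(\cdot-X_i)$, where the $X_i$ are independent with density $f\le B$ on $\R^n$, and $h\le1\le B$. Then
\[
  \Pr\bigl(\|\hat f_h-K_h*f\|_\infty\ge Bh\bigr)\le2h^{-n}e^{-Nh^{n+2}/4}.
\]
\end{lemma}

\begin{proof}
Let $k=K_{h/\sqrt2}$, so that $k*k=K_h$ and $k\le A:=h^{-n}$. Put $g=k*f\le B$ and $Y=\hat f_{h/\sqrt2}-g$. The deviation to be bounded is $W=\|k*Y\|_\infty$. Jensen's inequality for the nonnegative, even, convex function $\cosh-1$ gives
\begin{equation}\label{eq:jensen}
  \cosh(\lambda W)-1\le A\int\bigl(\cosh(\lambda Y(x))-1\bigr)\,dx.
\end{equation}
Take $\lambda=Nh/(2A)$ and $y=NBh^2/(4A)$. Then $\lambda Y(x)$ is a sum of $N$ independent centered variables of modulus at most $1$. Since $k^2\le Ak$, its variance is at most $y\,g(x)/B$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$, followed by convexity of the exponential, gives
\[
  \E\cosh(\lambda Y(x))-1\le e^{y g(x)/B}-1\le\frac{g(x)}{B}(e^y-1).
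\]
As $\int g=1$ and $A,B\ge1$, \eqref{eq:jensen} yields $\E\cosh(\lambda W)\le Ae^y$. Finally $\lambda Bh=2y$, so Markov's inequality bounds the probability by $Ae^y/\cosh(2y)\le2Ae^{-y}$, and $y\ge Nh^{n+2}/4$.
\end{proof}

\begin{theorem}[Exact Feasibility with Pooled Samples]\label{thm:pooled}
Let Assumption~\ref{ass:pooled} hold, with $D$ in place of $m$ in~\eqref{eq:rates} and $\sqrt C\ge2(\sqrt D+1)Bh_0/\nu_0$. Suppose $\sqrt{\epsilon_t}<\alpha$ and $Bh\le\nu_0/2$. Then, outside an event of probability at most
\begin{equation}\label{eq:failure}
  4h^{-D}e^{-Nh^{D+2}/4},
\end{equation}
hypotheses (i), (ii) and~(iv) imply $u_t\in\M$ for every $K\ge0$. In particular, they imply~\eqref{eq:target}.
\end{theorem}

\begin{proof}
We have $\hat p_t(u)=\hat q_h(u,\xi_t)/\hat\nu_h(\xi_t)$. By Lemma~\ref{lem:deviation}, outside an event of probability at most~\eqref{eq:failure}, both $\hat q_h$ and $\hat\nu_h$ are uniformly within $Bh$ of their means. The denominator is then at least $\nu_0/2$. For $u\notin\M$, \eqref{eq:lip} gives $(K_h*q)(u,\xi_t)\le Bh\sqrt D$, and so
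\[
  \hat p_t(u)\le2(\sqrt D+1)Bh/\nu_0\le\sqrt{\epsilon_t}<\alpha.
\]
Hence $\Mh\subseteq\M$, and $u_t\in\Mh$ by Lemma~\ref{lem:barrier}.
\end{proof}

For $h$ of order $N^{-1/(D+4)}$, the probability~\eqref{eq:failure} is $\exp(-\Omega(N^{2/(D+4)}))$. The proof uses $C$ only to ensure $2(\sqrt D+1)Bh/\nu_0<\alpha$, so any value of $C$ will do once $N$ is large. Taking $d=0$ and $\nu=\hat\nu_h=\nu_0=1$ gives the same conclusion for the marginal KDE.

\section{Conclusion}
\label{sec:conclusion}

The contextual safety bound follows from the barrier inequality~\eqref{eq:barrier} and the decay of the Gaussian kernel. The curvature and the stiffness enter only through the condition $\beta_t\kappa r_\alpha>G_c$. Once it holds, every iterate started in the learned set satisfies~\eqref{eq:target} without the cost--safety term, so the Planner may stop at any time. Since Lemma~\ref{lem:barrier} uses only the size of $\nabla c$, the same guarantee holds for nonconvex costs with bounded gradient.

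\end{document}
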